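# Polynomial First-Order Convergence for Almost All Win–Lose Games: The Condition Measure under Discrete Random Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the condition measure $\delta(A)$ that governs the iterated smoothing algorithm of Gilpin, Peña, and Sandholm for the matrix game

$$\min_{x\in\Delta_m}\max_{y\in\Delta_n}x^{\mathrm T}Ay .$$

The known probabilistic analysis of $\delta(A)$ relies on Gaussian noise. We give one that applies to discrete payoffs. Let $m$ and $n$ be comparable, and draw the entries of $A$ independently from a subgaussian law that has two atoms or an absolutely continuous part. We show that $\delta(A)=\Omega(n^{-2}(\ln n)^{-3/2})$ with probability arbitrarily close to one, and that the equilibrium is unique except with exponentially small probability. The exponent 2 is best possible for this class of laws. In particular, the algorithm finds an $\epsilon$-equilibrium of almost every $n\times n$ win–lose game in $\tilde{\mathcal O}(n^{5/2}\ln(1/\epsilon))$ first-order iterations. Our tail bound is a counterpart for linear programming of the Rudelson–Vershynin bound on the least singular value.

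## 1 Introduction

First-order methods can solve zero-sum games that are too large for matrix factorizations. Gilpin, Peña, and Sandholm [6] showed that they can also converge linearly: restarting Nesterov's smoothing method gives an $\epsilon$-equilibrium in about $(\|A\|/\delta(A))\ln(1/\epsilon)$ iterations. Whether this is a polynomial bound depends on the condition measure $\delta(A)$, which was characterized in [10] and can be exponentially small in the input length. The paper [6] closes by raising the question of its size for random $A$.

Anagnostides and Sandholm [2] proved that $\delta(A)$ is inverse polynomial, with an unoptimized exponent, after a Gaussian perturbation of any game. Their proof changes variables in the Gaussian density. Xiong [18] bounded the complexity of a restarted primal-dual method on linear programs with subgaussian, possibly discrete, matrices. In that model the optimal basis is planted independently of the matrix, and the optimal solution has a density. Neither approach covers a game whose payoffs are decided by coin flips.

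For linear systems, the passage from Gaussian to discrete entries was made by Tao and Vu [13] and by Rudelson and Vershynin [11]. A game presents a further obstacle, because the submatrix that matters is selected by the optimization. There are exponentially many candidates, and many are singular. For example, two rows of a random sign matrix agree on about half of the columns.

In this paper we overcome that obstacle. We prove a lower tail bound for $\delta(A)$ at scale $n^{-2}$, up to logarithms, for a class of laws that includes random signs, bounded integer payoffs, and the uniform law used in the experiments of [6]. The main idea is that a flat direction of the duality gap must cross many hyperplanes $x_i+x_j=x_k+x_l$. On such a hyperplane, a linear number of the coin flips in $A$ have no effect on the payoffs. Resampling those flips shows that each crossing is unlikely.

The result also applies to linear programs. For a random $0/1$ matrix without a zero row, the optimal solutions of the fractional covering problem

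$$\min\{\mathbf 1^{\mathrm T}z:\ Az\ge \mathbf 1,\ z\ge0\}$$

and of its dual are the optimal strategies divided by the value. They are therefore unique, except with exponentially small probability.

The value and support of Gaussian games are studied in [3, 5, 8]. Tikhomirov [16] extended Wendel's formula for random convex hulls to discrete laws. The recent preprint [19] concerns fluctuations and exact ties in random games. We have not been able to compare its statements with ours, so we claim no priority for the qualitative assertion of uniqueness.

## 2 The Condition Measure of a Random Game

Let $A\in\mathbb R^{m\times n}$ have columns $a_j$, rows $r_i$, and value $v$. On the probability simplices $\Delta_m$ and $\Delta_n$ put

$$f(x)=\max_j a_j^{\mathrm T}x,\qquad \phi(y)=\min_i r_i^{\mathrm T}y,\qquad F(x,y)=f(x)-\phi(y).$$

An $\epsilon$-equilibrium is a pair with $F(x,y)\le\epsilon$. Let $\mathsf{dist}(x,y)$ be the Euclidean distance to the set of equilibria. Then $\delta(A)$ is the largest $\delta$ such that $F\ge\delta\cdot\mathsf{dist}$ on $\Delta_m\times\Delta_n$. By [6, Theorem 2], Algorithm **iterated** of that paper finds an $\epsilon$-equilibrium in

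$$\mathcal O\left(\frac{\|A\|}{\delta(A)}\ln\frac{2\|A\|}{\epsilon}\right)\tag{1}$$

first-order iterations.

### 2.1 Main Result

Call a random variable $\xi$ *admissible* if it is subgaussian and its law is not singular with respect to some nontrivial translate of itself. The second condition holds whenever the law has two atoms or an absolutely continuous part. From now on, the entries of $A$ are independent copies of an admissible $\xi$, and $1/\Lambda\le m/n\le\Lambda$ for a fixed $\Lambda$.

**Theorem 1** *There are $C,c>0$, depending only on $\Lambda$ and the law of $\xi$, such that for all $n\ge C$ and $t\ge0$,*

$$\mathbb P\left(\text{the equilibrium is not unique, or }\ \delta(A)\le\frac{t}{n^2(\ln n)^{3/2}}\right)\le C\,t^{\,1-1/\ln n}+e^{-cn}.$$

PROOF. See Section 5.3. □

**Corollary 2** *Let $1/n\le\eta<1$, and subtract $\mathbb E\xi$ from all payoffs. For large $n$, with probability at least $1-\eta$, Algorithm **iterated** finds an $\epsilon$-equilibrium, for every $\epsilon\in(0,1)$, in*

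$$\mathcal O\left(\eta^{-1}n^{5/2}(\ln n)^{3/2}\ln(n/\epsilon)\right)$$

*first-order iterations.*

PROOF. The subtraction does not change $F$, and it gives $\|A\|=\mathcal O(\sqrt n)$ except with exponentially small probability [17]. Apply (1) and Theorem 1, with $t$ a small constant multiple of $\eta$. □

The power of $n$ in Theorem 1 cannot be improved.

**Proposition 3** *Let $m=n$ and let $\xi$ be standard normal. For every $\eta>0$ there is $K$ such that $\mathbb P(\delta(A)\le Kn^{-2})\ge1-\eta$ for large $n$.*

PROOF. See Section 6. □

### 2.2 Conventions

We may assume that $\xi$ has mean 0 and variance 1, and that $n$ is large. Constants $C,c>0$ may change from line to line and depend on previously fixed constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$. We use standard facts about nets and subgaussian variables from [17].

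Let $x^*$ and $y^*$ be the lexicographically smallest optimal strategies, with supports $S$ and $T$. Column $j$ is *tight* if $a_j^{\mathrm T}x^*=v$. The *slack* of row $i$ is $s_i=r_i^{\mathrm T}y^*-v\ge0$. Columns in $T$ are tight, and rows in $S$ have zero slack. Since $x^*$ is a vertex of the set of optimal strategies, at least $|S|-1$ columns are tight.

Replacing $A$ by $-A^{\mathrm T}$ exchanges the players. Our proofs use only that $m$ and $n$ are comparable, so every statement below has a version for the other player. We use $n$ as the scale in both versions.

By admissibility, there are $b>0$ and a nonzero measure whose translates by $b$ and $-b$ both lie below the law of $\xi$. Hence we can write

$$A_{ij}=\xi^0_{ij}+b\chi_{ij},\qquad \chi_{ij}\in\{0,1,-1\},\qquad p:=\mathbb P(\chi_{ij}\ne0)>0. \tag{2}$$

Here the pairs $(\xi^0_{ij},\chi_{ij})$ are independent and identically distributed, and $\chi_{ij}$ is symmetric given $(\xi^0_{ij},|\chi_{ij}|)$. This is a Bernoulli decomposition, as in [1]. The *data* of a row are its pairs $(\xi^0_{ij},\chi_{ij})$.

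## 3 The Mass of the Optimal Strategies

This section shows that $y^*$ cannot avoid a large set of columns selected by looking at a few rows.

### 3.1 Norm Bounds

Call a vector *$\zeta$-spread* if its distance from every vector with at most $\zeta n$ nonzero entries exceeds $\zeta$. For unit vectors this is the incompressibility of [11].

There is a set $\mathcal N_\zeta$ of at most $(C/\zeta^2)^{\zeta n}$ unit vectors, each with at most $\zeta n$ nonzero entries, that comes within $3\zeta$ of every unit vector that is not $\zeta$-spread.

For a unit vector $z$, the variable $a_j^{\mathrm T}z$ has mean 0, variance 1, and bounded fourth moment. Thus $\mathbb P(a_j^{\mathrm T}z\ge2c_0)\ge2q_0$ for some constants $c_0,q_0>0$. Put $J(z)=\{j:a_j^{\mathrm T}z\ge2c_0\}$. For each sufficiently small $\zeta$, w.o.p. we have $\|A\|\le C\sqrt n$ and $|J(z)|\ge q_0n$ for all $z\in\mathcal N_\zeta$. The norm bound implies

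$$\|z'-z\|\le3\zeta\ \Longrightarrow\ a_j^{\mathrm T}z'\ge c_0\ \text{ for all but }C\zeta^2n\text{ indices }j\in J(z), \tag{3}$$

with $C$ independent of $\zeta$.

**Lemma 4** *There is $C_0$ such that w.o.p.*

$$\|A\|\le C_0\sqrt n,\qquad \|x^*\|,\ \|y^*\|,\ |v|\le C_0/\sqrt n. \tag{4}$$

PROOF. Fix a small $\zeta$. Testing against uniform strategies gives

$$-\|A\|\|x^*\|/\sqrt n\le v\le\|A\|\|y^*\|/\sqrt m .$$

Every vector $z$ is within $\|z\|_1/\sqrt k$ of a vector with at most $k$ nonzero entries. So if $x^*/\|x^*\|$ is $\zeta$-spread, then $\|x^*\|\le C/\sqrt n$. Otherwise (3) gives $v\ge c_0\|x^*\|>0$.

Likewise, either $\|y^*\|\le C/\sqrt n$ or $v\le-c_0\|y^*\|<0$. If $v\ge c_0\|x^*\|$, then the first alternative holds for $y^*$. Hence $v\le C/\sqrt n$, which bounds $\|x^*\|$. The argument for $y^*$ is symmetric. □

### 3.2 Approximately Optimal Strategies

Let $g$ be standard normal, with distribution function $\Phi$. Define

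$$\mu(s)=\mathbb E(s-g)_+,\qquad \nu(s)=\big(\mathbb E(s-g)_+^2\big)^{1/2}.$$

Integration by parts gives $\mathbb E\,g(s-g)_+=-\Phi(s)$ and $\nu(s)^2=s\mu(s)+\Phi(s)$.

We use the following case of the convex Gaussian min-max theorem [14, inequality (21)]. Let $X,Y$ be compact convex sets, and let $G,\mathbf g,\mathbf h$ have independent standard normal entries. Then for all real $u$ and $e$,

$$\mathbb P\Big(\min_X\max_Y\,\big[x^{\mathrm T}Gy-u\mathbf 1^{\mathrm T}y\big]>e\Big)\le2\,\mathbb P\Big(\min_X\max_Y\,\big[\|y\|\mathbf g^{\mathrm T}x+\|x\|\mathbf h^{\mathrm T}y-u\mathbf 1^{\mathrm T}y\big]\ge e\Big). \tag{5}$$

To pass to general entries we use the familiar combination of a soft minimum and Lindeberg replacement; compare [9, 12].

**Lemma 5** *Fix $\eta>0$ and a bounded range for $s,t$. Suppose that $\sqrt n\,\nu(s)\nu(t)\le\sqrt m\,\Phi(s)$, and put*

$$u=-\frac{t\,\nu(s)}{\mu(s)\sqrt m}.$$

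*There is a constant $L$ such that w.o.p. some $x\in\Delta_m$ satisfies $\|x\|_\infty\le L/m$ and $\|(A^{\mathrm T}x-u\mathbf 1)_+\|\le\eta$. The constants are uniform in $s,t$.*

PROOF. First consider a Gaussian matrix $G$. Apply (5) with

$$X=\{x\in\Delta_m:\|x\|_\infty\le L/m\},\qquad Y=\{y\ge0:\|y\|\le1\}.$$

The inner maximum on the left is $\|(G^{\mathrm T}x-u\mathbf 1)_+\|$. The one on the right is at most the positive part of $\mathbf g^{\mathrm T}x+\|(\|x\|\mathbf h-u\mathbf 1)_+\|$.

Choose $x_i$ proportional to $\min\{(s-\mathbf g_i)_+,L_1\}$. For $L$ large in terms of $L_1$, this point lies in $X$ with probability tending to one. By the law of large numbers, the last expression is then within an arbitrarily small error, for large $L_1$, of

$$\frac{-\Phi(s)+\sqrt{n/m}\,\nu(s)\nu(t)}{\mu(s)}\le0 .$$

The uniform strategy bounds all moments of the minimum on the left of (5). So its second moment can be made at most $\eta^2/16$.

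Take a net $\mathcal X\subset X$ whose radius is a small constant times $m^{-1/2}$, with $|\mathcal X|\le e^{Cm}$. The function $\mathcal H(A)=\min_{x\in\mathcal X}\|(A^{\mathrm T}x-u\mathbf 1)_+\|^2$ then satisfies $\mathbb E\mathcal H(G)\le\eta^2/4$. Put $\psi(z)=(z-\sqrt m\,u)_+^2$ and

$$\Theta(A)=-\frac1\lambda\ln\left(\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\exp\Big(-\lambda\sum_j\psi(\sqrt m\,a_j^{\mathrm T}x)\Big)\right).$$

For a large constant $\lambda$ we have $m\mathcal H\le\Theta\le m\mathcal H+\eta^2m/4$.

Inserting column $j$ increases $\Theta$ by $-\lambda^{-1}\ln U$, where

$$U=\big\langle\exp(-\lambda\psi(\sqrt m\,a_j^{\mathrm T}x))\big\rangle$$

and $\langle\cdot\rangle$ is an average over $\mathcal X$ whose weights depend only on the other columns. By Jensen's inequality, $0\le-\lambda^{-1}\ln U\le\langle\psi(\sqrt m\,a_j^{\mathrm T}x)\rangle$. So the increment has bounded subexponential norm, given the other columns. Bernstein's inequality for the column-exposure martingale yields $\Theta(A)\le\mathbb E\Theta(A)+\eta^2m/4$ w.o.p.

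For fixed $k$, the conditional moment $\mathbb EU^k$ is an average of expectations of a bounded Lipschitz function of $k$ linear forms in $a_j$. Their coefficients are at most $L/\sqrt m$. By the central limit theorem, making $a_j$ Gaussian changes this moment by $o(1)$, uniformly in the weights.

Now truncate $-\ln U$, using its uniform tail bound, and approximate the truncation by a polynomial on $[0,1]$. This shows that $\mathbb E\ln U$ also changes by $o(1)$. Replacing the columns one at a time gives

$$\mathbb E\Theta(A)=\mathbb E\Theta(G)+o(n)\le\eta^2m/2+o(n).$$

Hence $\mathcal H(A)\le\eta^2$ w.o.p. □

### 3.3 Sets of Columns Chosen by Few Rows

**Lemma 6** *For each $q\in(0,1)$ there is $\alpha>0$ with the following property. Let $\mathcal F$ be a family of at most $e^{\alpha n}$ random sets of columns, each determined by the data of a fixed set of at most $\alpha n$ rows. Then w.o.p. every $J\in\mathcal F$ with $|J|\ge qn$ contains at least $\alpha n$ indices with $y_j^*\ge\alpha/n$.*

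PROOF. The positive continuous function $R(s)=\nu(s)^2/\Phi(s)$ tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. Let the common value of $m\Phi(s)$ and $n\Phi(t)$ run from $0$ to $\min\{m,n\}$. By continuity there are $s,t$ with

$$m\Phi(s)=n\Phi(t),\qquad R(s)R(t)=1.$$

These equations bound $s,t$ in terms of $\Lambda$. They imply the hypothesis of Lemma 5 for $A$ with $(s,t)$, and for $-A^{\mathrm T}$ with $(t,s)$. Using $s\mu(s)=\Phi(s)(R(s)-1)$, they also give

$$u:=-\frac{t\,\nu(s)}{\mu(s)\sqrt m}=\frac{s\,\nu(t)}{\mu(t)\sqrt n}.$$

(The asymptotic value of the game was computed by the replica method in [3].) For any fixed $\eta$, Lemma 5 provides w.o.p. a point $\tilde y\in\Delta_n$ with $\|(u\mathbf 1-A\tilde y)_+\|\le\eta$. By (4),

$$v\ge x^{*\mathrm T}A\tilde y\ge u-C_0\eta/\sqrt n. \tag{6}$$

Now delete at most $\alpha n$ rows and a set $J'$ of $\lceil qn/2\rceil$ columns. For small $\alpha$, the remaining matrix satisfies the hypothesis of Lemma 5 with $(s,t+\iota)$, where $\iota>0$ depends only on $q$ and $\Lambda$. Its threshold $u'$ satisfies $u'\le u-c_q/\sqrt n$, where $c_q>0$ is independent of $\eta$ and of small $\alpha$. Fix $\eta=c_q/(4C_0)$.

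Consider $J\in\mathcal F$ with $|J|\ge qn$, and a set $E$ of at most $\alpha n$ columns. Delete the rows that determine $J$, and let $J'$ consist of the first $\lceil qn/2\rceil$ elements of $J\setminus E$. Given the deleted rows, the remaining entries are independent copies of $\xi$. For small $\alpha$, a union bound shows that w.o.p. Lemma 5 provides a strategy $\tilde x$ for every choice of $J$ and $E$.

If the assertion fails for $J$, take $E=\{j\in J:y_j^*\ge\alpha/n\}$. The restriction of $y^*$ to $J'$ has sum at most $\alpha$ and norm at most $\alpha/\sqrt n$. Therefore

$$v\le\tilde x^{\mathrm T}Ay^*\le u'+\alpha|u'|+\eta\|y^*\|+\frac{\alpha\|A\|\|\tilde x\|}{\sqrt n}\le u+\frac{-c_q+C_0\eta+CL\alpha}{\sqrt n}.$$

For small $\alpha$ this contradicts (6). □

We need two consequences. Let $W$ be the set of vectors in $\mathbb R^m$ with two entries $1$, two entries $-1$, and all other entries $0$. For $w\in W$, let $J_w$ be the set of columns $j$ for which there is a sign $\sigma_j$ with $\chi_{ij}=\sigma_jw_i$ on the support of $w$.

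Call a unit vector $d$ *flat* if, for some $\ell>0$, we have $x^*+\ell d\in\Delta_m$ and $f(x^*+\ell d)\le v+\ell n^{-3/2}$. In that case $a_j^{\mathrm T}d\le n^{-3/2}$ on $T$, and $d_i\ge0$ off $S$. Since $\sum_jy_j^*a_j^{\mathrm T}d=\sum_is_id_i$, it follows that

$$|a_j^{\mathrm T}d|\le n^{-3/2}/y_j^*\quad(j\in T),\qquad 0\le s_id_i\le n^{-3/2}\quad(1\le i\le m). \tag{7}$$

Fix $\alpha$ from Lemma 6, for both players, with $q=\min\{q_0,p^4/16\}$. A vector is *heavy on $J$* if at least $\alpha n$ of its coordinates in $J$ are at least $\alpha/n$. It is *heavy* if it is heavy on the set of all coordinates.

**Lemma 7** *There is $\zeta\in(0,\alpha^2/6]$ such that the following hold w.o.p.*

*(a) Both $x^*$ and $y^*$ are heavy, and $y^*$ is heavy on $J_w$ for every $w\in W$.*

*(b) If $d$ is flat and $g_1^2+g_2^2=1$, then $g_1\sqrt n\,x^*+g_2d$ is $\zeta$-spread.*

PROOF. Columns belong to $J_w$ independently with probability $p^4/8$. So (a) follows from Chernoff's bound and Lemma 6.

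For small $\zeta_1$, Lemma 6 also applies to the sets $J(z)$ with $z\in\mathcal N_{\zeta_1}$. If a flat $d$ were not $\zeta_1$-spread, (3) would give an index with $y_j^*\ge\alpha/n$ and $a_j^{\mathrm T}d\ge c_0$. This contradicts (7). Thus every flat $d$ is $\zeta_1$-spread.

Suppose that $g_1\sqrt n\,x^*+g_2d$ is within $\zeta$ of a vector $z$ with at most $\zeta n$ nonzero entries. Then $\|z\|\le C_0+2$. Summing coordinates and using $\mathbf 1^{\mathrm T}d=0$ gives $|g_1|\le C\sqrt\zeta$. Hence $d$ is within $C\sqrt\zeta$ of $z/g_2$, which is impossible for small $\zeta$. □

We fix this $\zeta$. If $\alpha n/3$ coordinates of $x$ are at least $\alpha/n$, then $\sqrt n\,x$ is $\zeta$-spread.

## 4 Arithmetic Structure of the Optimal Strategies

We now adapt the least common denominator method of [11]. As in [15], it matters that structured vectors are superexponentially rare. This pays for a union bound over all supports.

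### 4.1 Small-Ball Estimates

Let $D(z)$ be the Euclidean distance from $z$ to the integer lattice. For one or two vectors $z^l$ and independent standard normal variables $g_l$, put

$$\Pi(z^1,\ldots)=\mathbb E\exp\Big(-4p\,D\big(\textstyle\sum_lg_lz^l\big)^2\Big).$$

By (2), a random column $a$ satisfies

$$\big|\mathbb E\exp(\mathrm i\pi a^{\mathrm T}z/b)\big|\le\prod_i\big(1-p+p|\cos\pi z_i|\big)\le e^{-4pD(z)^2}.$$

Writing a Gaussian function as a Fourier transform gives, for all real $u_l$,

$$\mathbb E\exp\Big(-\frac{\pi^2}{2b^2}\sum_l(a^{\mathrm T}z^l-u_l)^2\Big)\le\Pi(z^1,\ldots). \tag{8}$$

The same bound holds for a vector of independent uniform signs, with $b=1$.

Call $x$ *$(\gamma,\omega,H)$-irregular* if, for every $t\in[\gamma n,H]$, at most $\gamma n$ of its nonzero coordinates have $tx_i$ within $\omega$ of an integer. This property is preserved when coordinates are set to zero. Fix $\gamma>0$ with

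$$\gamma\le\alpha/5,\qquad\gamma\le\zeta/2,\qquad16C_0^2\gamma^2\le\zeta .$$

**Lemma 8** *Fix $\omega,\kappa\in(0,1)$. Let $x$ be $(\gamma,\omega,H)$-irregular with $\|x\|\le C_0/\sqrt n$. For $\rho>0$ put $\mathcal E=e^{-c\omega^2n}+2e^{-H^2\rho^2/(2n)}$.*

*(a) If $\sqrt n\,x$ is $\zeta$-spread, then $\Pi(\sqrt n\,x/\rho)\le C\rho+\mathcal E$.*

*(b) If $\|d\|=1$ and $g_1\sqrt n\,x+g_2d$ is $\zeta$-spread whenever $g_1^2+g_2^2=1$, then*

$$\Pi(\sqrt n\,x/\rho,\ d/\kappa)\le C\rho\kappa+\mathcal E+2e^{-\kappa^2\sqrt n/2}.$$

*Here $C,c$ are independent of $\omega,\kappa,H,\rho$.*

PROOF. For (b), write $z=tx+sd$ with $t=g_1\sqrt n/\rho$ and $s=g_2/\kappa$, where $g_1,g_2$ are standard normal. The events $|t|>H$ and $|s|>n^{1/4}$ account for two of the error terms. Assume that neither occurs.

If $|t|\le\gamma n$, then at most $4\|z\|^2\le\zeta n$ coordinates of $z$ exceed $1/2$ in absolute value. Hence $D(z)^2\ge\zeta^2(g_1^2/\rho^2+g_2^2/\kappa^2)$, and this range contributes at most $C\rho\kappa$.

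If $\gamma n<|t|\le H$, then $D(tx)\ge\omega\sqrt{\zeta n/2}$, because $x$ has more than $\zeta n$ nonzero entries. Since $D(z)\ge D(tx)-n^{1/4}$, this range contributes at most $e^{-c\omega^2n}$.

Part (a) is the same argument with $s=0$. □

### 4.2 Irregularity of the Equilibrium

For $k\le m$ and $K\ge1$, the usual estimate for binomial coefficients gives

$$\#\{z\in\mathbb Z^k:\|z\|_1\le Kn\}\le C^nK^k. \tag{9}$$

We also need a union bound. Let $\rho\le1$, and let $\mathcal X$ be a deterministic set covered by $N$ cubes of side $\rho/n$. Suppose that $\Pi(\sqrt n\,x/\rho)\le C\rho$ on $\mathcal X$. Then

$$\mathbb P\Big(\text{(4) holds, and some }x\in\mathcal X\text{ has }|a_j^{\mathrm T}x-v|\le\tfrac{\rho}{\sqrt n}\text{ for at least }k'\text{ columns}\Big)\le C^nN\rho^{k'-1}. \tag{10}$$

To see this, choose a representative $\hat x\in\mathcal X$ in each occupied cube. Round $v$ to a multiple $\hat v$ of $\rho/\sqrt n$, for which there are at most $C/\rho$ choices. Fix the set of columns, in at most $2^n$ ways. By (4), the sum of $n(a_j^{\mathrm T}\hat x-\hat v)^2/\rho^2$ over these columns is at most $Cn$. By (8), independence of the columns, and Markov's inequality, this has probability at most $C^n\rho^{k'}$.

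**Lemma 9** *There are $\omega,c_1>0$ such that the following hold w.o.p.*

*(a) Both $x^*$ and $y^*$ are $(\gamma,\omega,e^{c_1n})$-irregular.*

*(b) At most $2\gamma n$ rows outside $S$ have slack at most $n^{-3/4}$.*

PROOF. We restrict attention to heavy strategies of norm at most $C_0/\sqrt n$. Fixing a support, of size $k$, costs a factor $2^m$.

(a) Suppose that $x^*$ fails the condition, and let $t\le e^{c_1n}$ be the smallest violating value. Let $H$ be the largest multiple of $\omega$ strictly below $t$. Then $H\ge\gamma n/2$ and $x^*$ is $(\gamma,\omega,H)$-irregular. Moreover, more than $\gamma n$ of its nonzero coordinates have $Hx_i^*$ within $2\omega$ of an integer.

Fix $H$, let $\mathcal X$ be the set of strategies with these properties, and put $\rho=\omega n/H$. By (9), the nearest integer vector to $Hx$ has at most $C^n(H/n)^k$ possible values. Locating a fractional part in an interval of length $\omega$ takes at most $2/\omega$ choices. For the special coordinates, which can be selected in at most $2^m$ ways, it takes at most four. Thus $\mathcal X$ is covered by

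$$N\le C^n\rho^{-k}\omega^{\gamma n}$$

cubes of side $\rho/n$.

If $c_1$ is a small multiple of $\omega^2$, Lemma 8(a) gives $\Pi(\sqrt n\,x/\rho)\le C\rho$ on $\mathcal X$. Apply (10) with $k'=k-1$, and sum over supports and values of $H$. The total is at most $C^n\omega^{\gamma n}$, with $C$ independent of $\omega$. Choose $\omega$ small.

(b) Apply (10) to the irregular strategies, with $\rho=n^{-1/4}$, $N\le C^n\rho^{-k}$, and $k'=k+\gamma n$. It follows that w.o.p. at most $|S|+\gamma n$ columns are within $n^{-3/4}$ of being tight. In particular, $|T|\le|S|+\gamma n$.

By symmetry, at most $|T|+\gamma n\le|S|+2\gamma n$ rows have slack at most $n^{-3/4}$. These include all rows in $S$. □

Call a strategy *good on $I$* if it has norm at most $C_0/\sqrt n$, is $(\gamma,\omega,e^{c_1n})$-irregular, and is heavy on $I$. We omit $I$ when it contains all coordinates.

**Lemma 10** *Let $x$ be a fixed strategy that is good on $I$. Let $a$ vanish off $I$, and let its coordinates on $I$ be independent copies of $\xi$ or independent uniform signs. For every seminorm $Z$, every $h\ge0$, and every real $u$,*

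$$\mathbb P\big(|a^{\mathrm T}x-u|\le h+Z(a)\big)\le C\sqrt n\,\big(h+\mathbb EZ(a)\big)+e^{-cn}.$$

PROOF. Split $I$ into $I_1$ and $I_2$, each containing at least $\alpha n/3$ coordinates with $x_i\ge\alpha/n$. Write $a=a^1+a^2$ accordingly. For $h'\ge0$, apply (8) and Lemma 8(a) to the restriction of $x$ to $I_l$, with $\rho=\max\{\sqrt n\,h',e^{-c_1n/2}\}$. This gives

$$\sup_{u'}\mathbb P\big(|x^{\mathrm T}a^l-u'|\le h'\big)\le C\sqrt n\,h'+e^{-cn}.$$

The event in the lemma implies $|a^{\mathrm T}x-u|\le h+2Z(a^l)$ for $l=1$ or $l=2$. Condition on $a^l$ and apply the displayed bound to the other half. Finally, $\mathbb EZ(a^l)\le\mathbb EZ(a)$ by Jensen's inequality. □

## 5 Growth of the Duality Gap

### 5.1 Flat Segments Cross Many Hyperplanes

Say that $w\in W$ *$\theta$-separates* two points if $w^{\mathrm T}x\ge\theta$ at one of them and $w^{\mathrm T}x\le-\theta$ at the other.

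**Lemma 11** *There is a constant $\kappa>0$ with the following property. Fix $\ell\in[n^{-7/3},n^{-1}]$ and put $\theta=\kappa\ell/\sqrt n$. Then w.o.p., whenever $x'\in\Delta_m$ satisfies $\|x'-x^*\|=\ell$ and $f(x')\le v+\ell n^{-3/2}$, at least $cn^5\theta$ vectors in $W$ $\theta$-separate $x^*$ and $x'$.*

PROOF. Write $x=x^*$, $x'=x+\ell d$, $k=|S|$, and $\rho=n\theta$. Then $\kappa n^{-11/6}\le\rho\le n^{-1/2}$. We may assume the conclusions of Lemmas 4, 7, and 9. Define integers

$$u_i=\Big\lfloor\frac{x_i+x_i'}{2\theta}\Big\rfloor\quad(i\in S),\qquad z_i=\Big\lfloor\frac{\ell d_i}{\theta}\Big\rfloor\quad(1\le i\le m).$$

We have $\|u\|_1\le n/\rho$ and $\|z\|_1\le Cn/\kappa$. By (7) and Lemma 9(b), $z_i=0$ for all but $2\gamma n$ indices outside $S$.

Call $w\in W$ *balanced* if it is supported in $S$ and $w^{\mathrm T}u=0$. Call it *broken* if, in addition, $|w^{\mathrm T}z|\ge8$. A broken vector satisfies

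$$|w^{\mathrm T}(x+x')/2|\le2\theta,\qquad|w^{\mathrm T}(x'-x)|\ge6\theta,$$

so it $\theta$-separates $x$ and $x'$. We show that many vectors are broken.

*Balanced vectors are plentiful.* Let $I\subseteq S$ with $|I|\ge\gamma n$. At least $\gamma n/2$ indices in $I$ have $u_i\le2/(\gamma\rho)$. Among these indices, let $Q$ count the ordered solutions of $u_{i_1}+u_{i_2}=u_{i_3}+u_{i_4}$, and let $Q'$ count those of $u_{i_1}=u_{i_2}$.

The Cauchy–Schwarz inequality gives $Q\ge cn^4\rho$, so $Q/n^2\to\infty$. It also shows that at most $6mQ'$ solutions repeat an index. Since $Q'^2\le Q$, these form a vanishing fraction. Hence $I$ supports at least $cn^4\rho$ balanced vectors. Some index of $I$ belongs to at least $M:=c_2n^3\rho$ of them, for a constant $c_2>0$.

Starting from $I=S$, remove such indices one at a time, and then reverse the order. We obtain an ordering of $S$ that depends only on $(S,u)$. Apart from at most $\gamma n$ initial indices, each index is the last index of at least $M$ balanced vectors.

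*Few broken vectors force a short description of $z$.* Suppose that fewer than $\gamma nM/2$ vectors are broken. Call an index exceptional if one of the following holds:

- it is one of the initial indices of $S$;
- it is a later index of $S$, and at least half of the balanced vectors ending there are broken;
- it lies outside $S$ and $z_i\ne0$.

There are at most $4\gamma n$ exceptional indices. For any other $i\in S$, each balanced vector ending at $i$ predicts $z_i$ from earlier coordinates, through the equation $w^{\mathrm T}z=0$. The median prediction is within 7 of $z_i$, which leaves 15 possibilities.

By (9), there are therefore at most $C^n\kappa^{-4\gamma n}$ choices of $z$ given $(S,u)$. For fixed $k$, the number of triples $(S,u,z)$ is at most

$$C^n\rho^{-k}\kappa^{-4\gamma n}. \tag{11}$$

*Such descriptions are unlikely.* A triple determines each $x_i$ to within $2\rho/n$ and each $d_i$ to within $\kappa/\sqrt n$. For each triple that can occur, choose a deterministic representative $(\hat x,\hat d)$ for which $\hat x$ is good and the spread condition of Lemma 8(b) holds. For large $n$,

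$$\Pi(\sqrt n\,\hat x/\rho)\le C\rho,\qquad\Pi(\sqrt n\,\hat x/\rho,\ \hat d/\kappa)\le C\rho\kappa .$$

The set $T_1$ of tight columns has at least $k-1$ elements. Since $y^*$ is heavy, (7) gives a subset $T_2\subseteq T_1$ of size at least $\alpha n$ on which $|a_j^{\mathrm T}d|\le\kappa$. With $\hat v$ as in (10), the bound on $\|A\|$ implies

$$\sum_{j\in T_1}\frac{n(a_j^{\mathrm T}\hat x-\hat v)^2}{\rho^2}+\sum_{j\in T_2}\frac{(a_j^{\mathrm T}\hat d)^2}{\kappa^2}\le Cn .$$

For fixed $\hat x,\hat d,\hat v,T_1,T_2$, (8) bounds the probability of this event by $C^n\rho^{k-1}\kappa^{\alpha n}$. Summing over all choices with (11) gives

$$C^n\rho^{-2}\kappa^{(\alpha-4\gamma)n}\le C^n\rho^{-2}\kappa^{\alpha n/5},$$

where $C$ is independent of $\kappa$. For a small constant $\kappa$, this is exponentially small. Thus w.o.p. there are always at least $\gamma nM/2=cn^5\theta$ broken vectors. □

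### 5.2 Each Crossing Is Unlikely

**Proposition 12** *For $n^{-7/3}\le\ell\le n^{-1}$ and $\epsilon\ge0$,*

$$\mathbb P\big(\exists x'\in\Delta_m:\ f(x')\le v+\epsilon,\ \|x'-x^*\|\ge\ell\big)\le\frac{C\sqrt n\,\epsilon}{\ell^2}+e^{-cn}.$$

PROOF. We may assume $\epsilon\le\ell^2/\sqrt n\le\ell n^{-3/2}$. By convexity we may take $\|x'-x^*\|=\ell$. Let $\theta$ be as in Lemma 11.

For $w\in W$, let $\mathcal B_w$ be the event that $y^*$ is good on $J_w$ and that there are $x^+,x^-\in\Delta_m$ with

$$f(x^\pm)\le v+\epsilon,\qquad\pm w^{\mathrm T}x^\pm\ge\theta .$$

Set $\sigma_j=0$ off $J_w$ and write

$$A=A^0+b\,w\sigma^{\mathrm T}.$$

Condition on $(A^0,J_w)$. By (2), the $\sigma_j$ with $j\in J_w$ are independent uniform signs. They do not affect

$$v_w=\min\{f(x):x\in\Delta_m,\ w^{\mathrm T}x=0\}.$$

On $\mathcal B_w$, the segment from $x^-$ to $x^+$ meets the hyperplane $w^{\mathrm T}x=0$. Hence $v\le v_w\le v+\epsilon$.

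Suppose that $\mathcal B_w$ occurs for at least one choice of signs. Fix one such choice and let $\hat y$ be its strategy $y^*$. Then $\hat y$ is good on $J_w$, and $x^{\mathrm T}A^0\hat y\ge v_w-\epsilon$ whenever $x\in\Delta_m$ and $w^{\mathrm T}x=0$. Linear programming duality gives a number $\lambda$ such that

$$x^{\mathrm T}A^0\hat y\ge v_w-\epsilon+\lambda\,w^{\mathrm T}x\qquad\text{for all }x\in\Delta_m .$$

Both $\hat y$ and $\lambda$ are now fixed. For every choice of signs for which $\mathcal B_w$ occurs,

$$v_w+\epsilon\ge f(x^\pm)\ge(x^\pm)^{\mathrm T}A\hat y\ge v_w-\epsilon+(\lambda+b\,\sigma^{\mathrm T}\hat y)\,w^{\mathrm T}x^\pm .$$

Hence $|\lambda+b\,\sigma^{\mathrm T}\hat y|\le2\epsilon/\theta$. Lemma 10 with $Z=0$ yields

$$\mathbb P(\mathcal B_w)\le C\sqrt n\,\epsilon/\theta+e^{-cn}.$$

By Lemmas 4, 7, 9, and 11, outside an exponentially unlikely event, the existence of $x'$ forces at least $cn^5\theta$ of the events $\mathcal B_w$. Since $|W|\le m^4$, Markov's inequality bounds the desired probability by $C\epsilon/(\sqrt n\,\theta^2)+e^{-cn}$. □

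### 5.3 Proof of Theorem 1

Proposition 12 excludes long flat segments. A short one must be stopped by a row or a column, and we treat that case by induction on the size of the game.

Let $\delta_1(A)$ be the minimum of $\max_{j\text{ tight}}a_j^{\mathrm T}d$ over unit feasible directions $d$ at $x^*$. Let $d$ be the lexicographically smallest minimizer. By convexity, $\delta_1(A)$ is the largest constant for which $f(x)-v\ge\delta_1(A)\|x-x^*\|$ on $\Delta_m$. Consequently,

$$\delta_*(A):=\min\{\delta_1(A),\delta_1(-A^{\mathrm T})\}$$

equals $\delta(A)$ if the equilibrium is unique, and equals zero otherwise.

Fix $\tau>0$ and $\ell$ as in Proposition 12, and put $\epsilon=\tau\ell$. If $\delta_1(A)\le\tau$, one of the following three cases occurs.

*Case 1: some non-tight column satisfies $v-a_j^{\mathrm T}x^*\le\ell|a_j^{\mathrm T}d|$.* Delete this column to obtain $A'$. This does not change $f$ near $x^*$. By convexity, it does not change $x^*$, $v$, $d$, or $\delta_1$.

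For each fixed $j$, condition on $A'$ and apply Lemma 10 with $Z(a)=\ell|a^{\mathrm T}d|$, using the quantities computed from $A'$. Its optimal strategy is good w.o.p. Summing over $j$ bounds the probability of this case by

$$Cn^{3/2}\ell\,\mathbb P(\delta_*(A')\le\tau)+e^{-cn}.$$

*Case 2: Case 1 fails and $x^*+\ell d\in\Delta_m$.* Then $f(x^*+\ell d)\le v+\epsilon$. By Proposition 12, this has probability at most $C\sqrt n\,\tau/\ell+e^{-cn}$.

*Case 3: Case 1 fails and the segment leaves $\Delta_m$.* At the exit point $f\le v+\epsilon$, and some coordinate $i\in S$ vanishes. Delete row $i$ to obtain $A''$, with value $v''$ and lexicographically smallest optimal column strategy $y''$. Then $v\le v''\le v+\epsilon$, so

$$y^*\in Y:=\{y\in\Delta_n:A''y\ge(v''-\epsilon)\mathbf 1\}.$$

Since $r_i^{\mathrm T}y^*=v$, we get

$$|r_i^{\mathrm T}y''-v''|\le\epsilon+Z(r_i),\qquad Z(r):=\max_{y\in Y}|r^{\mathrm T}(y-y'')|.$$

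For each fixed $i$, the seminorm $Z$ depends only on $A''$. Put $\bar Z=\mathbb E[Z(r_i)\mid A'']$ and apply Lemma 10.

Adding the three cases, and absorbing the term $Cm\sqrt n\,\epsilon$, gives

$$\mathbb P(\delta_1(A)\le\tau)\le\frac{C\sqrt n\,\tau}{\ell}+Cn^{3/2}\ell\,\mathbb P(\delta_*(A')\le\tau)+m\,\mathbb E\min\{1,C\sqrt n\,\bar Z\}+e^{-cn}. \tag{12}$$

The corresponding inequality holds for the other player.

We will apply (12) to games obtained by at most $K=\lfloor\min\{m,n\}/2\rfloor$ deletions of rows or columns. Their dimensions are comparable to $n$, so we keep $n$ fixed in the estimates. Put $\beta=1-1/\ln n$. Say that a random game $B$ *satisfies $(G,\eta)$* if

$$\mathbb P(\delta_*(B)\le\tau)\le G\tau^\beta+\eta\qquad\text{for all }\tau>0.$$

In that case, for $h>0$,

$$\mathbb E\min\{1,h/\delta_*(B)\}=\int_0^1\mathbb P(\delta_*(B)\le h/s)\,ds\le Gh^\beta\ln n+\eta. \tag{13}$$

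*First pass: a polynomial bound.* Take $\ell=n^{-9/4}$. The set $Y$ lies within $\epsilon/\delta_*(A'')$ of $y''$. By Proposition 12 it also lies within $\ell$ of $y''$, except with probability $C\sqrt n\,\tau/\ell+e^{-cn}$. Outside that event,

$$\bar Z\le\sqrt n\,\ell\min\{1,\tau/\delta_*(A'')\}.$$

If the games with one more deletion satisfy $(G,\eta)$, then (12) and (13) give

$$\mathbb P(\delta_*(A)\le\tau)\le Cn^{15/4}\tau+Cn^{-1/4}(\ln n)(G\tau^\beta+\eta)+e^{-cn}.$$

Since $\min\{1,z\}\le z^\beta$, the game $A$ satisfies $(G/2+n^4,\ \eta/2+e^{-cn})$. Start from the trivial bound $(0,1)$ at $K$ deletions. It follows that all games with at most $K/2$ deletions satisfy $(2n^4,e^{-cn})$.

*Second pass: the exponent 2.* We improve the estimate of $\bar Z$. If $\delta_*(A'')>0$, the equilibrium of $A''$ is unique. Every solvable linear program has a strictly complementary optimal pair [7]. So the tight rows and columns are exactly the supports $S''$ and $T''$. Each strategy, together with $v''$, is a vertex of its linear program. Counting tight constraints for both players gives $|S''|=|T''|$.

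Thus $Y-y''$ is contained in

$$P=\{z:\ \mathbf 1^{\mathrm T}z=0,\quad z_j\ge0\ \ (j\notin T''),\quad(A''z)_l\ge-\epsilon\ \ (l\in S'')\},$$

which is defined by $n$ inequalities in dimension $n-1$. A small step from $y''$ in a direction $z\in P$ shows that $\|z\|\le\epsilon/\delta_*(A'')$. So $P$ is a polytope with at most $n$ vertices. The bound for the maximum of $n$ subgaussian variables gives

$$\bar Z\le C\sqrt{\ln n}\ \epsilon/\delta_*(A'').$$

This inequality is trivially true when $\delta_*(A'')=0$.

Take $\ell=c_3(n\ln n)^{-3/2}$. The third term of (12) is then at most $m\,\mathbb E\min\{1,h/\delta_*(A'')\}$, where $h=Cc_3\tau/(n\ln n)$. Since $(n\ln n)^{1-\beta}\le e^2$, (13) bounds this by $C\sqrt{c_3}\,G\tau^\beta+m\eta$. For small $c_3$, one step of the induction now replaces $(G,\eta)$ by

$$\big(G/2+\Gamma^\beta,\ Cn\eta+e^{-cn}\big),\qquad\Gamma=Cn^2(\ln n)^{3/2}.$$

Start from the result of the first pass and take $\lceil\log_2(2n^4)\rceil$ steps. The original game satisfies $(3\Gamma^\beta,\ n^{C\ln n}e^{-cn})$. This proves the theorem for $t>0$. The case $t=0$ follows by taking a limit. □

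## 6 Sharpness for Gaussian Games

We prove Proposition 3 with a change of variables of the kind used in [2]. By [8], the equilibrium is almost surely unique, its supports have a common size $k$, and $0.1n\le k\le0.9n$ with probability tending to one. Condition on $(S,T,x^*,y^*,v)$. We may assume that $k$ is in this range and that $x^*,y^*,v$ obey (4).

Use orthonormal bases of $\mathbb R^S$ and $\mathbb R^T$ that begin with $\mathbf 1/\sqrt k$, and write

$$A_{ST}=\begin{bmatrix}g&h_1^{\mathrm T}\\h_2&Q\end{bmatrix},\qquad x^*_S=\frac{(1,\tilde x)}{\sqrt k},\qquad y^*_T=\frac{(1,\tilde y)}{\sqrt k}.$$

The equilibrium equations are $h_1=-Q^{\mathrm T}\tilde x$, $h_2=-Q\tilde y$, and $g=kv+\tilde x^{\mathrm T}Q\tilde y$. This substitution has Jacobian $k\det(Q)^2$. The remaining equilibrium conditions do not involve $Q$. Hence the conditional density of $Q$ is proportional to

$$\det(Q)^2\exp\Big(-\tfrac12\big[\|Q\|_F^2+\|Q^{\mathrm T}\tilde x\|^2+\|Q\tilde y\|^2+(kv+\tilde x^{\mathrm T}Q\tilde y)^2\big]\Big).$$

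The rows outside $S$, restricted to $T$, are independent of $Q$ and of each other. Each is standard Gaussian conditioned on having positive slack.

Rotate so that $\tilde y$ is a multiple of the first coordinate vector. For $l\ge2$, let $\varrho_l$ be the distance from column $l$ of $Q$ to the span of the others. Given the other columns, its law is a centered Gaussian with covariance at most $I$, weighted by $\varrho_l^2$. Thus $\mathbb E\varrho_l^2\le3$. Row $l$ of $Q^{-1}$ has norm $1/\varrho_l$. Markov's inequality and the Cauchy–Schwarz inequality give

$$\Sigma^2:=\sum_{l\ge2}\varrho_l^{-2}\ge c\eta n$$

with probability at least $1-\eta/4$.

Each slack outside $S$ has density at least $c\sqrt n$ on $[0,n^{-1/2}]$. So the smallest of them, $s_i$, is at most $C_\eta n^{-3/2}$ with probability at least $1-\eta/4$.

Let $\tilde r$ be the component orthogonal to $\mathbf 1$ of row $i$ restricted to $T$, and put $z=Q^{-\mathrm T}\tilde r$. The coordinates $\tilde r_l$ with $l\ge2$ are standard normal and independent of $\tilde r_1$, of $Q$, and of the slacks. Conditionally, $z$ is therefore Gaussian with covariance of trace $\Sigma^2$. Evaluating the Gaussian integral gives

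$$\mathbb P(\|z\|\le t\Sigma)\le\sqrt e\ \mathbb E\,e^{-\|z\|^2/(2t^2\Sigma^2)}\le\sqrt e\,t .$$

Hence $\|z\|\ge c_\eta\sqrt n$, outside a further event of probability $\eta/4$.

Regard $(0,z)$ as a vector supported on $S$ with sum zero. The direction $d=e_i-x^*-(0,z)$ is feasible at $x^*$. By the choice of $z$, the vector $A^{\mathrm T}d$ is constant on the set $T$ of tight columns. Its value there is $d^{\mathrm T}Ay^*=s_i$. Therefore

$$\delta(A)\le\frac{s_i}{\|d\|}\le\frac{s_i}{\|z\|-1}\le Kn^{-2}.\qquad\square$$

## 7 Conclusions

Continuous noise is not needed to make a random game well conditioned. For independent discrete payoffs, $1/\delta(A)$ is typically at most $n^2$ up to logarithms, and the Gaussian case attains this order. Iterated smoothing is therefore a polynomial, linearly convergent method on almost all win–lose games.

We have not proved a matching upper bound on $\delta(A)$ for each discrete law. We also do not know whether the logarithms in Theorem 1 can be removed.

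Unlike the Gaussian result of [2], Theorem 1 does not allow an arbitrary matrix to be added to $A$, and some restriction is necessary. Add random signs to a square matrix whose first row has entries $-10+j2^{-n}$ and whose other rows vanish. The first row remains dominant, and w.o.p. its two largest entries differ by at most $n2^{-n}$, so $\delta(A)\le n2^{-n}$. It remains open to characterize the games, including sequential ones, that discrete noise makes well conditioned.
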